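# Sampling Composed Entropic Policies: Tight Bounds on the Number of Candidate Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Divergence Correction gives the optimal maximum entropy action-value for every convex combination of $N$ base rewards. To act on it without further training, an agent draws candidate actions from samplers prepared in advance and selects one. We determine how many candidates this takes in the worst case, when their distribution may depend on the MDP and the state but not on the new task.

Let $D\ge1$ bound the discounted Rényi divergence of the base policies at the state. For two tasks, one explicit proposal has importance weights at most $2D+3$ for all combinations, which is optimal up to an additive 2. If the reward scale is unrestricted, the number of candidates needed is $\Theta(D)$ for two tasks and $\Theta(e^D)$ for every fixed $N\ge3$. If reward range times horizon over temperature is at most $R$, with $R\ge D$, the number for fixed $N\ge3$ is $\Theta(D^{(N-1)/2}L^{N-2})$, where $L=1+\log(R/D)$, provided $L^{N-2}\le e^{D/2}$.

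The upper bounds reproduce the optimal policy exactly. The lower bounds allow total variation error $1/4$ and hold for every discount of at least $1/2$. We count candidates only, and do not bound the cost of learning the samplers or computing the exact selection.

## 1 Introduction

An agent that has mastered several tasks should be able to reuse that knowledge when their rewards are blended. One family of methods does this by building an action-value function for the blend from quantities learned beforehand (Barreto et al., 2017; Haarnoja et al., 2018). In the maximum entropy (max-ent) framework, the Divergence Correction (DC) of Hunt et al. (2019) makes this construction exact.

In a large action space, the agent must still sample from the resulting Boltzmann policy. Fitting a sampler for each new task would defeat the purpose of zero-shot transfer. Hunt et al. therefore use importance sampling, with candidates from the two base proposals, their weighted product and the uniform distribution. Their support for this choice is empirical, and they note that no component need fit well when the divergence is large.

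We ask how far this step can be improved. If the candidate distribution is designed as well as possible before the task is revealed, how many candidates are needed to serve every task?

We make four contributions. Throughout, $D\ge1$ bounds the divergence at the current state, $N$ is fixed, and lower bounds assume a discount of at least $1/2$.

1. For two tasks, a sampler that has only the base policies and exact action-value queries at the current state can need $\Omega(e^D)$ queries. We give a single task-independent proposal whose importance weights are at most $2D+3$.
2. We show that no such improvement exists for three or more tasks if the reward scale is unrestricted. The best task-independent scheme needs $\Theta(e^D)$ candidates.
3. For bounded rewards we prove the matching bounds in Table 1. The upper bounds achieve exact sampling from a list of fixed length.
4. Under the same conditions, we show that the product of stored samplers and test-time draws must reach this order. Ordinary importance resampling attains the trade-off.

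| | Two tasks | $N\ge3$ tasks |
|---|---|---|
| Unrestricted reward scale | $\Theta(D)$ | $\Theta(e^D)$ |
| Scale at most $R$, where $R\ge D$ | $\Theta(\sqrt{D\min\{D,L\}})$ | $\Theta(D^{(N-1)/2}L^{N-2})$ if $L^{N-2}\le e^{D/2}$ |

*Table 1. Worst-case number of task-independent candidates, with $L=1+\log(R/D)$. The two-task orders have precedents for one-parameter Gibbs families (Section 6).*

## 2 Background

### 2.1 Multi-task max-ent RL

Tasks share their dynamics, a discount $\gamma<1$ and a temperature $\alpha>0$. The action space is Polish, for example a finite set or a cube. Densities and entropies are taken with respect to a probability measure $\lambda$ on it.

There are $N\ge2$ bounded base rewards $r_1,\dots,r_N$. Each $w$ in the probability simplex $\Delta$ defines a task $r_w=\sum_iw_ir_i$. Its optimal values and policy satisfy (Haarnoja et al., 2017)

$$Q_w(s,a)=r_w(s,a)+\gamma\,\mathbb E\,V_w(s'),\qquad V_w(s)=\alpha\log\int e^{Q_w(s,a)/\alpha}d\lambda(a),$$

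$$\pi_w(a|s)=e^{(Q_w(s,a)-V_w(s))/\alpha}.$$

A subscript $i$ refers to the vertex $e_i$. For two tasks we index instead by $b\in[0,1]$, with $w=(b,1-b)$, so the base policies are $\pi_0$ and $\pi_1$.

The MDP has *scale at most $R$* if all base rewards lie in one interval of length $\alpha(1-\gamma)R$.

### 2.2 Divergence Correction

Hunt et al. show that $Q_w=\sum_iw_iQ_i-C_w$, where $C_w(s,a)=\alpha\gamma\,\mathbb E\,D_w(s')$ and

$$D_w(s)=-\log\int\prod_i\pi_i(a|s)^{w_i}\,e^{-C_w(s,a)/\alpha}\,d\lambda(a)=\frac{\sum_iw_iV_i(s)-V_w(s)}{\alpha}.\tag{1}$$

We call $D(s)=\max_wD_w(s)$ the *divergence at $s$*. For two tasks and $\gamma=0$, it is the Chernoff information of the base policies. The last expression in (1) shows that $D(s)\le R$.

### 2.3 Candidate actions

A *menu* of size $K$ at $s$ is a random list of $K$ actions. Its law may depend on the MDP and on $s$, and its entries may be correlated. It may not depend on $w$.

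A *selection rule* sees the MDP, $w$ and the menu, and returns one entry, possibly at random. A menu is *$\varepsilon$-accurate* if, for every $w$, some rule has output law within total variation $\varepsilon$ of $\pi_w(\cdot|s)$. It is *exact* if $\varepsilon=0$.

Let $K_\varepsilon(N,D,R)$ be the least $K$ such that, in every $N$-task MDP of scale at most $R$, every state with $D(s)\le D$ has an $\varepsilon$-accurate menu of size $K$. We write $R=\infty$ when the scale is unrestricted.

Implicit constants depend only on $N$. Upper bounds hold for all $\alpha>0$ and $\gamma\in[0,1)$. Lower bounds hold for each $\alpha>0$ and $\gamma\in[1/2,1)$, with finitely many states, deterministic dynamics and actions in $[0,1]$.

## 3 Sampling Composed Policies in Max-Ent Reinforcement Learning

### 3.1 Two tasks

We first record what happens when nothing beyond the base policies is prepared for sampling.

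**Theorem 3.1 (Cost of Base Proposals).** *Let $N=2$ and $D\ge1$. Consider an algorithm that knows the base policies and base action-values at $s$. Its only other access to the MDP is through adaptive evaluations of $Q_b(s,a)$. To sample $\pi_{1/2}(\cdot|s)$ within total variation $1/4$, it needs at least $\lfloor e^D\rfloor/2-1$ evaluations on some MDP of scale $O(D)$ with $D(s)\le D$.*

The proof is in Appendix A.5. The base policies there are uniform at $s$ and disagree only one step later. With perfectly fitted base proposals, all four components of the mixture of Hunt et al. are then uniform. The curve $b\mapsto D_b(s)$ tells us how to build a better proposal.

**Theorem 3.2 (Two-Task Proposal).** *Let $N=2$, let $b^*$ maximize $D_b(s)$, and define*

$$q(\cdot|s)=\frac{1}{3+2D(s)}\Big(\pi_0+\pi_1+\pi_{b^*}+\int_0^1\pi_t\,\big|\partial_tD_t(s)\big|\,dt\Big)(\cdot|s).\tag{2}$$

*Then $q$ is a probability density, and*

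$$\pi_b(a|s)\le(3+2D(s))\,q(a|s)\qquad\text{for all }a\text{ and all }b\in[0,1].$$

*Conversely, for $D>0$ and $M<1+2D$, there is a state with $D(s)\le D$ at which no density $q$ satisfies $\pi_b\le Mq$ for all $b$.*

The proof is in Appendix A.2.

### 3.2 Three or more tasks

With a third task, no task-independent choice of candidates avoids the exponential cost.

**Theorem 3.3 (Unrestricted Rewards).** *Let $D\ge1$ and $0\le\varepsilon\le1/4$. Then*

$$K_\varepsilon(2,D,\infty)=\Theta(D),\qquad K_\varepsilon(N,D,\infty)=\Theta(e^D)\quad\text{for }N\ge3.$$

*For $N\ge3$ and sufficiently large $D$, there is also a state with $D(s)\le D$ at which every menu of size at most $e^{D/3}$ loses at least $\alpha D/5$ of max-ent return on some task, whatever the selection rule.*

The proof is in Appendices A.3 and A.6.

This loss has the same order as that of ignoring the task. Let $u$ be the center of $\Delta$. The regrets of $\pi_u$ on the base tasks are nonnegative and average to $\alpha D_u(s)$. Regret is convex in $w$, so $\pi_u$ loses at most $\alpha ND$ on every task.

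### 3.3 Bounded rewards

The next theorem gives the dependence on the reward scale. Each task beyond the third multiplies the cost by $\sqrt D\,L$.

**Theorem 3.4 (Bounded Rewards).** *Let $1\le D\le R$, $L=1+\log(R/D)$ and $0\le\varepsilon\le1/4$. Put*

$$S=\begin{cases}\sqrt{D\min\{D,L\}},&N=2,\\ D^{(N-1)/2}L^{N-2},&N\ge3.\end{cases}$$

*Then $K_\varepsilon(N,D,R)=O(S)$. If $L^{N-2}\le e^{D/2}$, which always holds for $N=2$, then $K_\varepsilon(N,D,R)=\Theta(S)$.*

The proof is in Appendices A.4 and A.6. The condition on $L$ admits scales up to doubly exponential in $D$. The upper bound shows that a doubly exponential scale is necessary for the $e^D$ cost in Theorem 3.3.

In the hard instances for Theorems 3.3 and 3.4, all base policies are uniform at $s$. The lower bounds therefore also apply to samplers that may use task-dependent mixtures or products of the base policies. Moreover, any $N-1$ of the tasks have divergence at most $\log(N+2)$ at $s$. The large divergence appears only when all $N$ are combined.

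## 4 Importance Sampling with Task-Independent Proposals

The proposal (2) minimizes the forward KL loss used by Hunt et al. when the training task is drawn as in Algorithm 1. This is because a mixture minimizes the average forward KL divergence from its components.

> **Algorithm 1: One update of the two-task proposal at state $s$**
>
> 1. From (1), find $b^*$ and $D(s)$.
> 2. With probability $3/(3+2D(s))$, choose $b$ uniformly from $0,b^*,1$.
> 3. Otherwise choose a side of $b^*$ by a fair coin, draw $y$ uniformly from $[0,D(s)]$, and solve $D_b(s)=y$ on that side.
> 4. Take a gradient step on $\mathrm{KL}(\pi_b(\cdot|s)\,\|\,q_\theta(\cdot|s))$.

This identifies the training target. We make no claim about how quickly it can be learned.

An agent can also store several proposals and choose among them after seeing $w$. An *$(n,k)$-sampler* stores $n$ task-independent action distributions at $s$. Given $w$, it makes $k$ draws, each from a stored distribution of its choice, and returns one of them.

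**Theorem 4.1 (Storage versus Draws).** *Assume $1\le D\le R$ and $L^{N-2}\le e^{D/2}$. Consider states with $D(s)\le D$ in MDPs of scale at most $R$. In the worst case, total variation error $1/4$ for all $w$ requires $nk=\Omega(S)$. For every $n\ge1$ and $\varepsilon\in(0,1)$, self-normalized importance resampling achieves error $\varepsilon$ for all $w$ with $k=O((1+S/n)/\varepsilon)$.*

The proof is in Appendix A.7.

## 5 A Tabular Example

The gap between two and three tasks already appears with a single decision. Take $\alpha=1$, $\gamma=0$ and actions $j=1,\dots,m$ with rewards

$$r_1(j)=-3\cdot20^{\,j},\qquad r_2(j)=-3\cdot20^{\,m-j},\qquad r_3(j)=0.$$

Add a safe action with reward $-5$ in every task. For every $w$, the sum $\sum_ae^{r_w(a)}$ lies in $[e^{-5},m+1]$. The divergence is therefore at most $5+\log(m+1)$.

Now choose $w_1=20^{-j}/3$ and $w_2=20^{\,j-m}/3$, and give the remaining weight to task 3. Action $j$ has reward $-2$, while action $j+z$ has reward $-20^z-20^{-z}$. Thus $\pi_w(j)>0.95$. Each of the $m$ actions is essential for some task, although the divergence is only logarithmic in $m$. The third task lets $w_1$ and $w_2$ both be small and trade off along a hyperbola.

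This has a consequence outside RL.

**Corollary 5.1 (Geometric Mixtures).** *Let $p_1,\dots,p_N$ be densities bounded above and away from zero. Suppose $\int\prod_ip_i^{w_i}d\lambda\ge e^{-D}$ for all $w\in\Delta$, and let $p_w\propto\prod_ip_i^{w_i}$. The Shtarkov sum $\int\sup_wp_w\,d\lambda$ is at most $3+2D$ for $N=2$. For $N\ge3$, its worst-case value is $\Theta(e^D)$.*

*Proof.* For $N=2$, apply Theorem 3.2 with $\gamma=0$ and $r_i=\alpha\log p_i$. In general, $p_w\le e^D\sum_ip_i$ by the AM–GM inequality. The example gives the lower bound, with a task repeated if $N>3$. ∎

## 6 Discussion

We have determined the worst-case number of task-independent candidates needed to act on DC, in the ranges of Table 1. Corrections for more general reward compositions are given by Adamczyk et al. (2023). Those results concern the value function and leave the cost of sampling from it aside.

For one target and one proposal, sample requirements are given by Chatterjee and Diaconis (2018) and Block and Polyanskiy (2023). Kurennoy et al. (2026) study the limits of selecting among independent candidates for policy composition. Subset conditions for exact selection, like the one in Lemma A.2, appear in multi-draft speculative sampling (Khisti et al., 2024). Here the candidate law is itself optimized, and it must serve a whole simplex of targets.

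The smallest uniform bound on importance weights for a family is its Shtarkov sum (Shtarkov, 1987). Its asymptotics for repeated observations are due to Rissanen (1996), and Grünwald and Harremoës (2009) study its finiteness in exponential families.

The closest earlier results concern one-parameter Gibbs families. Hesselbo and Stinchcombe (1995) cover all temperatures with one ensemble, up to a factor logarithmic in the number of states. Huber (2015) spaces temperatures evenly in the log-partition function. Proposal (2) is related to both ideas. Theorem 3.2 adds the sharp dependence on the divergence, and it applies to MDPs, where the policies $\pi_b$ need not form an exponential family.

The order $\sqrt{DL}$ for approximating a convex function of one variable is due to Štefankovič, Vempala and Vigoda (2009, Lemma 4.3 of the arXiv version), and we do not claim it as new. Using that order once per dimension would suggest $(DL)^{(N-1)/2}$. Theorem 3.4 shows that this is too small for $N\ge4$. Classical convex approximation (Dudley, 1974; Bronshtein and Ivanov, 1975) gives the order $R^{(N-1)/2}$ when applied directly, and we use that method within each box of our decomposition. To our knowledge, the tight bounds for three or more tasks are new.

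Three questions remain open. Our exact selection rules come from an existence theorem, and we do not give efficient ones. We have not optimized the dependence on $N$. Finally, when $N\ge3$ and $R$ is finite with $L^{N-2}>e^{D/2}$, our bounds give $e^{\Theta(D)}$ but do not match up to constants throughout that range.

## A Proofs

### A.1 Convexity and exact selection

Fix $s$ and omit it from the policies. Put $d=N-1$ and

$$f(w)=-D_w(s),\qquad h_a(w)=\frac{Q_w(s,a)-\sum_iw_iV_i(s)}{\alpha},$$

so that $\pi_w(a)=e^{h_a(w)-f(w)}$. Optimal values are suprema over policies of affine functions of $w$. Hence $f$ and every $h_a$ are convex. Also $f(e_i)=0$ and $-D(s)\le f\le0$.

If the scale is at most $R$, then

$$|f(w)-f(w')|\le R\|w-w'\|_1.\tag{3}$$

To see this, note that the coordinates of $w-w'$ sum to zero. Thus $|r_w-r_{w'}|\le\frac12\alpha(1-\gamma)R\|w-w'\|_1$, and $V_w/\alpha$ is $R/2$-Lipschitz. So is $\sum_iw_iV_i/\alpha$, because $|V_i-V_j|\le\alpha R$.

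The *gap* of a convex combination $w=\sum_j\mu_jv_j$ is $\sum_j\mu_jf(v_j)-f(w)$.

**Lemma A.1.** *If this gap is at most $c$, then $\pi_w\le e^c\sum_j\mu_j\pi_{v_j}$ pointwise. Also $\pi_w(B)\le e^c\pi_{v_1}(B)^{\mu_1}$ for every Borel set $B$.*

*Proof.* Convexity of $h_a$ gives $\pi_w\le e^c\prod_j\pi_{v_j}^{\mu_j}$. The first claim follows by AM–GM. The second follows by Hölder's inequality on $B$. ∎

We use two classical theorems.

* **Minkowski–Radon** (see Bonnesen and Fenchel, 1934). Let $P$ be a nonempty compact convex set of dimension at most $d$, with centroid $v$ in its affine hull. Then $v-(w-v)/d\in P$ for all $w\in P$.
* **Strassen** (1965, Theorem 11). Let $\mu,\nu$ be probability measures on Polish spaces, and let $\Omega$ be a nonempty closed subset of their product. Suppose $\nu(U)\le\mu\{x:(x,y)\in\Omega\text{ for some }y\in U\}$ for all open $U$. Then some coupling of $\mu$ and $\nu$ is supported on $\Omega$.

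Call a nonempty compact convex set *$c$-flat* for $f$ if some affine $\ell$ satisfies $0\le f-\ell\le c$ on it.

**Lemma A.2.** *Let a menu consist of independent draws from densities $p_1,\dots,p_K$. Fix $w$ and $c\ge0$, and suppose that:*

*(a) $\sum_lp_l\ge(1+2Nc)\pi_w$ pointwise;*

*(b) at least $2N$ of the $p_l$ equal $\pi_v$, where $v$ is the centroid of a $c$-flat set containing $w$.*

*Then some selection rule has output law exactly $\pi_w$.*

*Proof.* Apply Strassen's theorem to the closed relation "$a$ is an entry of the list". The conditional law of the action given the list is then a selection rule. It suffices to show, for every Borel set $B$, that all entries lie in $B$ with probability at most $\delta=\pi_w(B)$.

Suppose $\delta\le e^{-2Nc}$. By Minkowski–Radon, $v=\frac1Nw+\frac dNw'$ for some $w'$ in the flat set. Subtracting an affine function from $f$ does not change a gap, so this gap is at most $c$. Lemma A.1 gives $\pi_v(B)\le e^c\delta^{1/N}$. By (b), the probability is at most $e^{2Nc}\delta^2\le\delta$.

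Otherwise $\log(1/\delta)<2Nc$. By (a), the probability is at most

$$\exp\Big(-\sum_lp_l(B^c)\Big)\le\exp\big(-(1+\log(1/\delta))(1-\delta)\big)\le\delta.$$

The last step is equivalent to $\delta\log(1/\delta)\le1-\delta$. ∎

### A.2 Two-task proposal (Theorem 3.2)

The function $D_t=D_t(s)$ is concave and Lipschitz, and it vanishes at $0$ and $1$. Hence $\int_0^1|\partial_tD_t|\,dt=2D(s)$, and $q$ has mass one.

By symmetry, take $b\le b^*$. Since $h_a$ is convex, it is either nondecreasing on $[b,1]$ or nonincreasing on $[0,b]$. In the first case,

$$\pi_b(a)=e^{h_a(b)+D_b}\le e^{h_a(b^*)+D_{b^*}}=\pi_{b^*}(a).$$

In the second case, we use $\partial_tD_t\ge0$ on $[0,b]$ to get

$$\pi_0(a)+\int_0^b\pi_t(a)\,\partial_tD_t\,dt\ \ge\ e^{h_a(b)}\Big(1+\int_0^be^{D_t}\partial_tD_t\,dt\Big)=\pi_b(a).$$

This proves the upper bound.

For the converse, fix $0<D'<D$ and an integer $n\ge1$. Put $u_k=e^{-(k-1)D'/n}-e^{-kD'/n}$ for $1\le k\le n$. Let every action lead to a zero-reward absorbing state, and split $[0,1]$ into $2n+1$ equal blocks. Choose rewards so that $e^{r_b/\alpha}$ equals

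* $e^{-D'}$ on a central block;
* $u_k\exp(-\Lambda^{2(n-k+1)}b)$ on left block $k$;
* $u_k\exp(-\Lambda^{2(n-k+1)}(1-b))$ on right block $k$.

These rewards are affine in $b$. Let $\Lambda\to\infty$. The sum of the weights is always at least $e^{-D'}$, and it tends to $1$ at $b=0$ and $b=1$. So $D(s)\le D$ for large $\Lambda$.

At $b=\Lambda^{-2(n-k+1)-1}$, the weights of the right blocks and of the left blocks $j<k$ tend to zero. Each left block $j\ge k$ has weight tending to $u_j$. The probability of left block $k$ therefore tends to $1-e^{-D'/n}$. The right blocks are symmetric. At $b=1/2$, the probability of the central block tends to $1$.

If $\pi_b\le Mq$ for all $b$, then

$$M\ge\sum_{\text{blocks }I}\sup_b\pi_b(I)\ge1+2n(1-e^{-D'/n})-o(1).$$

Taking $n$ large and $D'$ close to $D$ rules out any fixed $M<1+2D$. ∎

### A.3 Upper bound for unrestricted rewards

We construct an exact menu of size $O(e^D)$ for any $N$. We may assume $D=D(s)$.

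For $t=1,\dots,\lfloor D\rfloor+1$, the set $P_t=\{w:D_w\ge D-t\}$ is $t$-flat. Draw $2N$ actions from the policy at the centroid of each $P_t$. Also draw $\lceil(2N+1)e^D\rceil$ actions from each base policy.

Given $w$, put $t=\lfloor D-D_w\rfloor+1$. Then $w\in P_t$ and $e^{D-D_w}\ge e^{t-1}\ge t$. Lemma A.1, applied to the vertices, gives $\pi_w\le e^{D_w}\sum_i\pi_i$. Therefore

$$\sum_lp_l\ge(2N+1)e^{D-D_w}\pi_w\ge(1+2Nt)\pi_w.$$

Lemma A.2 applies with $c=t$. ∎

### A.4 Upper bound for bounded rewards

Let $g$ be a convex function. A finite set of points $T$ and a finite family of sets $\mathcal P$ *serve* a region $X$ *with error $c$* if:

(i) for every $x\in X$ and every affine $\ell$ with $\ell(x)=g(x)$, some $v\in T$ has $g(v)\le\ell(v)+c$;

(ii) the members of $\mathcal P$ are $c$-flat for $g$ and cover $X$.

Their *size* is $|T|+|\mathcal P|$. This notion is preserved by affine changes of coordinates. A union of regions is served by the unions of their points and sets.

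**Proposition A.3.** *Let $1\le D\le R$, and let $f:\Delta\to[-D,0]$ be convex and satisfy (3). Then $\Delta$ can be served for $f$ with error $2d$ and size $O(S)$.*

We first derive the upper bound of Theorem 3.4. Put $c=2d$.

Suppose a linear function $\ell$ satisfies $\ell\le f$ on $T$. Applying (i) to $\ell+f(w)-\ell(w)$ gives $\ell(w)\le f(w)+c$. Linear programming duality now yields

$$\min\Big\{\sum_{v\in T}\mu_vf(v):\mu\ge0,\ \sum_v\mu_vv=w\Big\}=\max\{\ell(w):\ell\le f\text{ on }T\}\le f(w)+c.$$

The weights sum to one because all the points lie in $\Delta$. By Lemma A.1, every $w$ thus has a probability vector $\mu$ with

$$\pi_w\le e^c\sum_{v\in T}\mu_v\pi_v.\tag{4}$$

Draw $\lceil e^c(1+2Nc)\rceil$ actions from $\pi_v$ for each $v\in T$. Draw $2N$ more from the policy at the centroid of each member of $\mathcal P$. By Lemma A.2, this menu of size $O(S)$ is exact.

*Proof of Proposition A.3.*

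**Step 1: one box.** Let $g$ be convex on $[0,1]^d$ and $\beta$-Lipschitz in $\|\cdot\|_1$, with $\beta\ge1$. We serve the cube with error $1$ and size $O(\beta^{d/2})$, by the method of Dudley and of Bronshtein and Ivanov.

Consider all pairs $(x,\xi)$ such that $\xi\in[-3\beta,3\beta]^d$ and $x$ minimizes $g(x)-\xi\cdot x$ on the cube. Map each pair to $x+\xi/\beta\in[-3,4]^d$. Partition $[-3,4]^d$ into $O(\beta^{d/2})$ cells of Euclidean diameter at most $\beta^{-1/2}$. Keep one representative pair $(v,\zeta)$ from each occupied cell, and let $T$ consist of the points $v$.

For a pair $(x,\xi)$ with representative $(v,\zeta)$, both

$$A=g(v)-g(x)-\xi\cdot(v-x)\quad\text{and}\quad A'=g(x)-g(v)-\zeta\cdot(x-v)$$

are nonnegative, and $A+A'=(\xi-\zeta)\cdot(x-v)$. Expanding the squared distance between the two images gives

$$\|x-v\|_2^2+\frac{\|\xi-\zeta\|_2^2}{\beta^2}+\frac{2(A+A')}{\beta}\le\frac1\beta.$$

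Hence $A\le1$, $A'\le1$ and $\|\xi-\zeta\|_2\le\beta$.

Every point of the cube has a subgradient in $[-\beta,\beta]^d$. The $1$-flat sets $\{x:g(x)-g(v)-\zeta\cdot(x-v)\le1\}$ therefore cover the cube. This proves (ii).

For (i), take any slope $\xi\in\mathbb R^d$ and clip its coordinates to $[-3\beta,3\beta]$, giving $\bar\xi$. Let $\bar x$ minimize $g(x)-\bar\xi\cdot x$, and let $(v,\zeta)$ represent $(\bar x,\bar\xi)$. If $\xi_i>3\beta$, then $\zeta_i\ge2\beta$, which forces $v_i=1$. Likewise, $\xi_i<-3\beta$ forces $v_i=0$. So $(\xi-\bar\xi)\cdot(v-x)\ge0$ for every $x$ in the cube, and

$$g(v)-g(x)-\xi\cdot(v-x)\le g(v)-g(x)-\bar\xi\cdot(v-x)\le g(v)-g(\bar x)-\bar\xi\cdot(v-\bar x)\le1.$$

**Step 2: from the simplex to a cube.** By symmetry, it suffices to serve the region where $w_N$ is a largest coordinate. This region is the image of $[0,1]^d$ under

$$w(x)=\frac{(x,1)}{\sigma(x)},\qquad\sigma(x)=1+\sum_ix_i.$$

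The perspective function $g(x)=\sigma(x)f(w(x))$ is convex on $[0,\infty)^d$. On $[0,2]^d$ it lies in $[-2ND,0]$. The identity

$$\sigma(x)\big(w(x')-w(x)\big)=(x'-x,0)-\big(\sigma(x')-\sigma(x)\big)w(x')$$

and (3) show that $g$ is Lipschitz in $\|\cdot\|_1$ with constant $D+2R\le3R$.

The map $\ell\mapsto\tilde\ell=\sigma\cdot(\ell\circ w)$ is a bijection from affine functions on $\Delta$ to affine functions on $\mathbb R^d$. It satisfies $g-\tilde\ell=\sigma\cdot((f-\ell)\circ w)$, where $\sigma\ge1$. The map $x\mapsto w(x)$ also preserves convexity of sets. So it suffices to serve $[0,1]^d$ for $g$.

**Step 3: dyadic boxes.** Let $n=1+\lceil\log_2(R/D)\rceil=O(L)$. Cut each axis into $[0,2^{-n}]$ and the intervals $[2^{-p},2^{1-p}]$ for $1\le p\le n$. For each resulting box $B$, let $\beta_B$ be the $\|\cdot\|_1$-Lipschitz constant of $g$ after $B$ is rescaled to a unit cube. We claim that

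$$\max_B\beta_B=O(D),\qquad\sum_B\beta_B=O(DL^{d-1}).\tag{5}$$

Along a side $[0,2^{-n}]$, the rescaled slope has magnitude at most $3R2^{-n}\le3D$. Along a side $[t,2t]$, it has magnitude at most $2ND$, because $g$ is convex and varies by at most $2ND$ as that coordinate ranges over $[0,3t]$. This proves the first claim. It also bounds the total contribution of the $O(L^{d-1})$ boxes that have a side $[0,2^{-n}]$.

For any other box, scale the coordinates so that $B=[1,2]^d$. Put

$$B^*=[1/2,4]^d,\qquad z=(1,\dots,1),\qquad m_B=\max_{B^*}g-g(z).$$

For $x\in B$, the point $x'=z-(x-z)/2$ lies in $B^*$, and $z=(x+2x')/3$. Convexity gives $g(x)\ge g(z)-2m_B$. Since $x\pm e_i/2\in B^*$, comparison with these secants gives $\beta_B\le6m_B$.

Return to the original coordinates, and consider the grid $\{2^{-n-1},2^{-n},\dots,2\}^d$. The maximum defining $m_B$ is attained at a vertex of $B^*$. So $m_B$ is at most the sum of the absolute increments of $g$ over the grid edges inside $B^*$. Each edge belongs to at most $4^d$ of the sets $B^*$.

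There are $d(n+3)^{d-1}$ axis-parallel grid lines. On each, $g$ is convex and varies within an interval of length $2ND$, so its total variation is at most $4ND$. Summing over the lines proves (5).

**Step 4: merging and counting.** Call a box *heavy* if $\beta_B>1$, and *light* otherwise. Serve each heavy box by Step 1.

In each of the $(n+1)^{d-1}$ rows parallel to the first axis, the heavy boxes split the light ones into runs. Divide each run into consecutive groups, closing a group once its total $\beta_B$ reaches $1$ or the run ends. Each group has total at most $2$. Its union is therefore a box on which $g$ varies by at most $2d$.

This union is $2d$-flat. Its $2^d$ vertices satisfy (i) with error $2d$, since an affine function attains its maximum over a box at a vertex. The number of groups is at most

$$(n+1)^{d-1}+\#\{\text{heavy boxes}\}+\sum_{B\text{ light}}\beta_B=O(DL^{d-1}).$$

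For $d\ge2$ this is $O(S)$. By (5), the cost of the heavy boxes is at most a constant times

$$\sum_B\beta_B^{d/2}\le\big(\max_B\beta_B\big)^{d/2-1}\sum_B\beta_B=O(D^{d/2}L^{d-1}).$$

For $d=1$, there are $O(\min\{D,L\})$ groups and heavy boxes. Cauchy–Schwarz and (5) give $\sum_{B\text{ heavy}}\sqrt{\beta_B}=O(\sqrt{D\min\{D,L\}})$. ∎

### A.5 Delayed disagreement and Theorem 3.1

The next lemma realizes prescribed action-values, up to a bounded error, while keeping the base policies uniform.

**Lemma A.4.** *Let $\gamma\ge1/2$. For $j\in[m]$ and $p\in[J]$, let $\ell_{j,p}:\Delta\to[-\Lambda,0]$ be affine. Suppose each $g_j=\max_p\ell_{j,p}$ vanishes at every vertex. Then there is a deterministic MDP of scale at most $4(\Lambda+\log J)$, with a state $s_0$ and equal action intervals $I_1,\dots,I_m$, such that*

$$Q_w(s_0,a)=\alpha F_j(w)-\alpha\gamma\log J\quad\text{for }a\in I_j,$$

*where $|F_j-g_j|\le\log J$ and $F_j(e_i)=0$. In particular, the base policies are uniform at $s_0$, and*

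$$D_w(s_0)=-\log\Big(\frac1m\sum_je^{F_j(w)}\Big).$$

*Proof.* Define

$$\Phi_j=\gamma\log\sum_pe^{\ell_{j,p}/\gamma},\qquad A_j(w)=\sum_iw_i\Phi_j(e_i),\qquad F_j=\Phi_j-A_j.$$

Both $\Phi_j-g_j$ and $A_j$ lie in $[0,\log J]$. This gives the stated properties of $F_j$.

Use actions in $[0,1]$ with Lebesgue measure. At $s_0$, interval $I_j$ leads to a state $s_j$. At $s_j$, the $p$-th of $J$ equal intervals leads to an absorbing state $s_{j,p}$. Rewards are zero except at the absorbing states, where

$$r_w(s_{j,p},\cdot)=\alpha(1-\gamma)\gamma^{-2}\big(\ell_{j,p}(w)-A_j(w)\big).$$

This is affine in $w$, so its values at the vertices define base rewards. They obey the scale bound because $\gamma^{-2}\le4$.

We have $V_w(s_{j,p})=r_w/(1-\gamma)$. One soft backup gives $V_w(s_j)=\alpha F_j(w)/\gamma-\alpha\log J$. Multiplying by $\gamma$ gives the stated action-value. ∎

*Proof of Theorem 3.1.* Take $m=\lfloor e^D\rfloor$, $J=2$ and $\Lambda=2\log(8m)$. For one hidden index $j^*$, let both affine functions be zero. For every other index, use $-\Lambda w_1$ and $-\Lambda w_2$.

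Then $F_{j^*}=0$, so $D(s_0)\le\log m\le D$. The scale is $O(D)$. At $b=1/2$, every other index has $e^{F_j}\le1/(4m)$, so $\pi_{1/2}(I_{j^*})\ge3/4$. An accurate algorithm must therefore return an action in $I_{j^*}$ with probability at least $1/2$.

The base data at $s_0$ do not depend on $j^*$, and all other intervals give the same answers to queries. Fix the algorithm's randomness and give it those answers throughout. Its $K$ queries and its output touch at most $K+1$ intervals. If $I_{j^*}$ is not among them, the true run is identical and misses $I_{j^*}$. Averaging over $j^*$ and the randomness gives $(K+1)/m\ge1/2$. ∎

### A.6 Lower bounds in Theorems 3.3 and 3.4

**Construction.** Fix $k\ge1$, $\eta\in(0,1]$ and integers $n_1,n_2\ge0$. Put

$$\kappa=e\log(8d/\eta),\qquad\tau=\kappa/\sqrt k,\qquad H=(d-1)n_1+n_2,\qquad J=N+2.$$

Index the action intervals by the vectors $j\in\mathbb Z^d$ with

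$$0\le j_i\le n_1\ \text{ for }i<d,\qquad H-n_2\le\sum_ij_i\le H.$$

There are $m=(n_1+1)^{d-1}(n_2+1)$ such vectors, and all their coordinates lie in $[0,H]$.

Define a task $w^j$ by $w^j_i=e^{-\tau j_i}/N$ for $i\le d$, with the remaining weight on task $N$. Every coordinate of $w^j$ is at least $e^{-\tau H}/N$. Define also

$$\ell_j(w)=-kN\sum_{i\le d}w_ie^{\tau j_i}-k\tau\Big(H-\sum_ij_i\Big),$$

$$E_0=k(d+\tau n_2),\qquad E=E_0+\log(m/\eta),\qquad\Lambda=Ne^{\tau H}E.$$

Then $-\Lambda\le\ell_j\le0$ on $\Delta$, and $\ell_j(w^j)\ge-E_0$. Apply Lemma A.4 to

$$g_j(w)=\max\{\ell_j(w),\,-E,\,-\Lambda w_1,\dots,-\Lambda w_N\}.$$

Since $g_j\ge-E$, the resulting MDP satisfies

$$D(s_0)\le E+\log J,\qquad\text{scale}\le4Ne^{\tau H}(E+\log J).\tag{6}$$

Every $g_j$ vanishes on the boundary of $\Delta$. So any $N-1$ of the tasks have divergence at most $\log J$ at $s_0$, as claimed in Section 3.3.

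**Each interval is needed by one task.** Let $\varphi(u)=e^u-1-u$. Direct substitution gives

$$\ell_j(w^j)-\ell_{j'}(w^j)=k\sum_i\varphi\big(\tau(j'_i-j_i)\big).$$

We have $\varphi(u)\ge\min\{u^2,|u|\}/e$. For $u\ge-1$, this holds because $\varphi(u)/u^2$ is increasing and $\varphi(-1)=1/e$. For $u\le-1$, it follows from convexity. Since $k,\kappa\ge1$, we get $k\varphi(\tau z)\ge\kappa|z|/e$ for every integer $z$.

With $y=e^{-\kappa/e}=\eta/(8d)$, it follows that

$$\sum_{j'\ne j}e^{\ell_{j'}(w^j)-\ell_j(w^j)}\le\Big(1+\frac{2y}{1-y}\Big)^d-1\le e^{\eta/2}-1\le\eta.$$

Also $-\Lambda w^j_i\le-E$ for all $i$, and $me^{-E}\le\eta e^{\ell_j(w^j)}$. Hence $\sum_{j'\ne j}e^{g_{j'}(w^j)}\le2\eta\,e^{g_j(w^j)}$. Using $|F_j-g_j|\le\log J$, we obtain

$$\pi_{w^j}(I_j^{\,c})\le2J^2\eta.\tag{7}$$

Except in the paragraph on regret, take $\eta=1/(8J^2)$. Then $\pi_{w^j}(I_j)\ge3/4$, so a $1/4$-accurate menu must meet each $I_j$ with probability at least $1/2$. The intervals are disjoint, so its size satisfies

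$$K\ge m/2.\tag{8}$$

It remains to choose the parameters. We may assume that $D$ exceeds a constant depending on $N$. For smaller $D$, each claimed lower bound on $K$ is $O(1)$ under its hypotheses and follows from $K\ge1$.

**Unrestricted rewards, $N\ge3$.** Take $k=1$ and $n_2=0$. Choose the largest $n_1$ for which $m\le\eta e^{D-d}/J$. Then (6) gives $D(s_0)\le D$, and maximality gives $m\ge2^{1-d}\eta e^{D-d}/J$. By (8), $K=\Omega(e^D)$.

**Regret.** Make the same choices with $\eta=e^{-D/2}$. For large $D$ we have $m\ge2e^{D/3}$. A menu of size at most $e^{D/3}$ then misses some $I_j$ with probability at least $1/2$.

Let $\nu$ be the law of the selected action on task $w^j$. Data processing and (7) give

$$\mathrm{KL}(\nu\|\pi_{w^j})\ge\tfrac12\log\frac1{2J^2\eta}-\log2\ge D/5$$

for large $D$. Even with optimal play afterwards, the max-ent return from $s_0$ is $V_{w^j}(s_0)-\alpha\,\mathrm{KL}(\nu\|\pi_{w^j})$. This proves the regret claim.

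**Bounded rewards.** Let $\theta=1/(25N^2)$. For $N\ge3$, take

$$k=\theta D,\qquad n_1=\Big\lfloor\frac{L}{2d\tau}\Big\rfloor,\qquad n_2=\Big\lfloor\frac1{2d\tau}\Big\rfloor.$$

For $N=2$, put $L_0=\min\{L,\theta D\}\ge1$ and take

$$k=\theta D/L_0,\qquad n_1=0,\qquad n_2=\lfloor L_0/(2\tau)\rfloor.$$

In both cases, $m=\Omega(S)$, $\tau H\le L/2$ and $E_0\le\theta ND$. Also $\log m\le(N-2)\log L+O(\log D)$. Thus

$$E+\log J\le\frac{D}{25N}+(N-2)\log L+O(\log D).$$

By hypothesis, $(N-2)\log L\le D/2$. So the right side is at most $D$ for large $D$. It is also at most $De^{L/2}/(4eN)$ for large $D$, uniformly in $L\ge1$, because $25>8e$ and $\log L\le e^{L/2}$.

By (6), $D(s_0)\le D$ and the scale is at most $De^{L-1}=R$. Now (8) gives $K=\Omega(S)$, which completes the proof of Theorem 3.4.

**Unrestricted rewards, $N=2$.** Every MDP under consideration has finite scale, and for two tasks $S\le D$, with equality once $L\ge D$. Theorem 3.4 therefore gives $K_\varepsilon(2,D,\infty)=\Theta(D)$. This completes the proof of Theorem 3.3. ∎

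### A.7 Storage versus draws (Theorem 4.1)

For the lower bound, draw $k$ actions from each stored distribution before $w$ is revealed. The sampler can be simulated on this menu of size $nk$, even if it chooses its distributions adaptively. Theorem 3.4 gives $nk=\Omega(S)$.

For the upper bound, split the set $T$ of Appendix A.4 into at most $n$ groups, each of size at most $\lceil|T|/n\rceil$. For each group $G$, store the uniform mixture $q_G$ of its policies. Given $w$, take $\mu$ from (4) and use the proposal $p=\sum_G\mu(G)q_G$. Then

$$\rho=\pi_w/p\le M,\qquad M=e^{2d}\lceil|T|/n\rceil=O(1+S/n).$$

Draw $a_1,\dots,a_k$ independently from $p$. Select $a_l$ with probability proportional to $e^{Q_w(s,a_l)/\alpha}/p(a_l)$. By symmetry and Jensen's inequality, the output density is

$$\pi_w(a)\;\mathbb E\left[\frac{k}{\rho(a)+\sum_{l=2}^k\rho(a_l)}\right]\ \ge\ \frac{k}{M+k-1}\,\pi_w(a).$$

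Its total variation distance from $\pi_w$ is at most $M/k$. Taking $k=\lceil M/\varepsilon\rceil$ proves the theorem. ∎
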